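# The patience needed to find optimal Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a standard implementation of subgradient optimization for Lagrangean duals, the Polyak step is scaled by a factor that is halved after $K$ iterations without improvement. We ask how large the *patience* $K$ must be when the factor starts at one. A run *stalls* if the factor tends to zero while the bound stays away from its optimal value. We show that no run stalls if $K\ge(1+\frac12\ln 3)\kappa^2$, where $\kappa$ is the condition number of the dual. The constant is best possible as $\kappa\to\infty$ if the number of multipliers is unrestricted, and the order $\kappa^2$ is needed with only two multipliers. If the test for improvement has a small positive tolerance, the same patience gives linear convergence. Without a tolerance, the halvings may stop too early.

For the 1-tree relaxation of metric travelling salesman problems on $n$ cities, with a fixed small positive tolerance and a target between the Held–Karp bound and twice that bound, a patience of $10n^3/\varepsilon^2$ attains a fraction $1-\varepsilon$ of the bound. If ties favour lower-numbered cities, order $n^3$ is necessary to guarantee any fixed fraction above one half, and order $n^2$ is necessary even with zero tolerance.

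**Keywords:** Lagrangean relaxation, subgradient method, step size, condition number, Held–Karp bound.

## 1. Introduction

Since the work of Held and Karp [1] and of Held, Wolfe and Crowder [2], Lagrange multipliers for discrete problems have commonly been computed by the subgradient method. The step is that of Polyak [3], with the unknown optimal value replaced by an estimate called the target. To compensate for the error in the target, the step is multiplied by a factor which is halved whenever the bound has failed to improve for $K$ iterations. Fisher's survey [4] describes this rule as empirically successful but without a guarantee.

Chandru and Trick [5] compared the rule, with initial factor one, against the ellipsoid method on 1-tree relaxations of the travelling salesman problem (TSP). Their objection to it was the need for tuning. They found $K=10$ best, while $K=25$ nearly doubled the running time on their larger problems. This raises a question that comes before tuning. Which values of $K$ allow the rule to reach the optimal multipliers at all?

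Existing theory treats neighbouring methods. Allen *et al.* [6] allow an inexact target, with factors whose sum diverges. Goffin and Kiwiel [7] adjust the target according to the distance travelled. Goffin [8] showed that geometrically decreasing steps converge when their rate of decrease is matched to a condition number $\kappa$. Yang and Lin [9] and Johnstone and Moulin [10] obtain linear convergence by reducing a constant step on a prescribed schedule, every $O(\kappa^2)$ iterations. Recent studies of Polyak-type steps include [11, 12].

In view of [8–10], one expects a patience of order $\kappa^2$ to be enough. It is less clear that so much is needed, because the rule keeps its factor for as long as it makes any progress. We know of no earlier result that determines the required patience. In this paper we find it, including the leading constant, and then study it for the 1-tree relaxation. Our results concern the worst case and do not conflict with the experiments of [5] on random problems.

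Section 2 states the rule. Section 3 proves that a patience of $(1+\frac12\ln3)\kappa^2$ prevents stalling, and Section 4 proves that the constant cannot be lowered. Section 5 treats the TSP.

## 2. Preliminaries

### 2.1. *The dual problem and the halving rule*

Let $X$ be finite, and relax the explicit constraints of $\max\{cx: Ax\le b,\ x\in X\}$. The dual problem is
$$d=\min_{u\in U}\mathcal L(u),\qquad \mathcal L(u)=\max_{x\in X}\{cx+u(b-Ax)\}.$$
Here $U=\mathbb R^m_+$, or $U=\mathbb R^m$ if the relaxed constraints are equations. Every maximum of finitely many affine functions arises in this way, with $X$ a set of unit vectors. We assume that the set $U^*$ of optimal multipliers is neither empty nor all of $U$. Norms are Euclidean and arithmetic is exact.

Let $G=\max_{x\in X}\|b-Ax\|$, and let $\mu$ be the largest number with
$$\mathcal L(u)-d\ge\mu\,\mathrm{dist}(u,U^*)\quad\text{for all }u\in U.$$
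It is positive by Hoffman's error bound for linear inequalities [13]. The *condition number* is $\kappa=G/\mu$.

The rule takes a starting point $u^0\in U$, a target $w\le d$, an integer patience $K\ge1$ and a tolerance $\sigma$. Throughout, $0\le\sigma\le1/100$. The rule of [5] has $\sigma=0$.

**Procedure: Halving**

0. Set $\pi:=1$ and $\ell:=\mathcal L(u^0)$.
1. For $k=0,1,2,\dots$:
   - Solve the subproblem at $u^k$, obtaining $x^k$. Put $g^k=b-Ax^k$, $\pi_k=\pi$ and $h_k=\pi_k(\mathcal L(u^k)-w)$.
   - Let $u^{k+1}$ be the projection of $u^k-h_kg^k/\|g^k\|^2$ on $U$.
   - If $\mathcal L(u^{k+1})<\ell-\sigma\pi(\ell-w)$, call the step a *success* and set $\ell:=\mathcal L(u^{k+1})$.
   - If the last $K$ steps were all made with the current $\pi$ and none was a success, set $\pi:=\pi/2$.

A run that meets $U^*$ has solved the problem, so we consider only runs that do not. In particular, $g^k\neq0$.

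**Definitions 2.1.** *Stage* $j$ consists of the steps made with $\pi=2^{-j}$. A run *stalls* if $\pi_k\to0$ and $\inf_k\mathcal L(u^k)>d$. The *critical patience* $K^*(\kappa)$ is the least $K_0$ such that no run with $K\ge K_0$ stalls on a dual of condition number at most $\kappa$, whatever the dimension, starting point and target.

Every completed stage has at least $K$ steps. In a run without successes, $\pi_k=2^{-\lfloor k/K\rfloor}$ and $\sum_k\pi_k=2K$.

The tolerance is included because the rule with $\sigma=0$ has a second way of failing.

**Example 2.2.** Let $\mathcal L(u)=\max\{u/2,-u/3\}$ on $\mathbb R$, with $w=-1$, $u^0=-2$, $\sigma=0$ and $K\ge3$. Stage 0 alternates between $-2$ and $3$. From either point, stage 1 visits $\frac12,-\frac34,\frac98,-\frac7{16},\dots$. Its negative iterates obey $u\mapsto(u-1)/4$ and increase to $-\frac13$. From $-\frac7{16}$ onwards each of them is a success. Thus stage 1 never ends, and the best value tends to $\frac19$, although $d=0$.

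### 2.2. *The effect of one step*

Expanding the square and using the subgradient inequality gives the classical estimate [3]
$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-\frac{h_k\,[\,2(\mathcal L(u^k)-\mathcal L(z))-h_k\,]}{\|g^k\|^2}\qquad(z\in U).\tag{1}$$
We write
$$\gamma=d-w,\qquad e_k=\mathcal L(u^k)-d,\qquad \rho_k=\mu\,\mathrm{dist}(u^k,U^*),$$
so that $\rho_k\le e_k\le\kappa\rho_k$. For $z\in U^*$ the numerator in (1) is $\psi_{\pi_k}(e_k)$, where
$$\psi_\pi(e)=\pi(\gamma+e)\,[\,2e-\pi(\gamma+e)\,].$$
For $0<\pi\le1$, this function increases on $e\ge0$.

**Lemma 2.3.** *If $\psi_{\pi_k}(e_k)\ge0$, then $\rho_{k+1}^2\le\rho_k^2-\psi_{\pi_k}(e_k)/\kappa^2$. Otherwise $\rho_{k+1}\le\pi_k\gamma$. In particular, $\rho_{k+1}\le\max\{\rho_k,\pi_k\gamma\}$.*

*Proof:* Apply (1) with $z$ the point of $U^*$ nearest to $u^k$. The first claim follows from $\|g^k\|\le G$. Since $e_k\le\|g^k\|\,\|u^k-z\|$, we also have $\|g^k\|\ge\mu$. In the second case, therefore,
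$$\rho_{k+1}^2\le e_k^2-h_k(2e_k-h_k)=(h_k-e_k)^2,$$
and $0<h_k-e_k\le\pi_k\gamma$. □

## 3. A sufficient patience

Put
$$\theta^*=1+\tfrac12\ln3=1.549\ldots,\qquad \lambda=\frac{1+\sigma}{1-\sigma}\le\frac{101}{99}.$$
The first stage is controlled by the test that ends it.

**Lemma 3.1.** *If $K\ge\lambda^2\kappa^2$ and stage 0 ends at $u^k$, then $\rho_k\le\lambda\gamma$.*

*Proof:* Let $s=k-K$. The point $u^s$ is the starting point or the result of a success, so $\ell=\mathcal L(u^s)$ during the last $K$ steps. Hence $e_i\ge e:=e_s-\sigma(\gamma+e_s)$ for $s\le i\le k$.

If $e\le\gamma$, then $\rho_s\le e_s\le\lambda\gamma$, and Lemma 2.3 gives the result. If $e>\gamma$, then $e_s\le\lambda e$. Since $\psi_1(e)=e^2-\gamma^2$, the same lemma gives
$$\rho_k^2\le\lambda^2e^2-(K/\kappa^2)(e^2-\gamma^2)\le\lambda^2\gamma^2.\qquad\square$$

The later stages are controlled by their length. For $0\le\pi\le\frac12$ and $y\ge1$, define
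$$q_\pi(y)=(1+\pi y)(2y-1-\pi y),\qquad I_\pi(y)=\int_1^y\frac{2t\,dt}{q_\pi(t)}.$$
In this range $q_\pi$ is positive and increasing, and $\psi_\pi(\pi\gamma y)=\pi^2\gamma^2q_\pi(y)$.

**Lemma 3.2.** *Let $\gamma>0$ and $Y\ge1$. Suppose that a stage with $\pi\le\frac12$ begins with $\rho\le Y\pi\gamma$, and that $K\ge\kappa^2I_\pi(Y)$. Then $\rho\le\pi\gamma$ after $K$ steps and for the rest of the stage.*

*Proof:* Put $y_k=\rho_k/(\pi\gamma)$. By Lemma 2.3, the inequality $y_k\le1$ persists within the stage once it holds. If $y_k$ and $y_{k+1}$ both exceed 1, then $e_k\ge\rho_k$ gives $y_k^2-y_{k+1}^2\ge q_\pi(y_k)/\kappa^2$. Consequently
$$I_\pi(y_k)-I_\pi(y_{k+1})\ge\frac{y_k^2-y_{k+1}^2}{q_\pi(y_k)}\ge\frac1{\kappa^2}.$$
If $y>1$ still held after $K$ steps, we would have $0<I_\pi(y)\le I_\pi(Y)-K/\kappa^2\le0$. □

**Theorem 3.3.** *If $K\ge\theta^*\kappa^2$, no run stalls. More precisely, if stage $j\ge1$ ends at $u^k$, then $\rho_k\le2^{-j}\gamma$.*

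*Proof:* Note that $\theta^*>\lambda^2$. If $\gamma=0$, Lemma 3.1 shows that stage 0 cannot end outside $U^*$, so the run does not stall. Let $\gamma>0$.

Direct integration gives $I_0(2)=\theta^*$. For $\pi=\frac12$ the integrand is $2/(t+2)+2/(3t-2)$, so
$$I_{1/2}(2)=2\ln\tfrac43+\tfrac23\ln4<\tfrac32.$$
This integrand is at most 1 for $t\ge2$. Hence $I_{1/2}(2\lambda)<\frac32+\frac4{99}<\theta^*$, and Lemmas 3.1 and 3.2 prove the claim for $j=1$.

The function $q_\pi(t)=t^2-(t-1-\pi t)^2$ is concave in $\pi$, so $I_\pi(2)$ is convex in $\pi$. Its values at the two ends give $I_\pi(2)\le\theta^*$ on $[0,\frac12]$. The claim for $j\ge2$ follows by induction from Lemma 3.2 with $Y=2$. Finally, if all stages end, then $\inf_k e_k=0$, because $e_k\le\kappa\rho_k$. □

When $\gamma=0$, the method thus remains Polyak's, and $\rho_{k+1}^2\le(1-\kappa^{-2})\rho_k^2$. When $\gamma>0$, a positive tolerance excludes the behaviour of Example 2.2.

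**Corollary 3.4.** *Let $K\ge\theta^*\kappa^2$, $\sigma>0$ and $\gamma>0$. A value at most $d+\varepsilon$ is found within*
$$O\Big(\frac K\sigma\,\big[\,1+\ln(1+e_0/\gamma)+\ln(1+\gamma/\varepsilon)\,\big]\Big)\ \text{ steps.}$$

*Proof:* We claim that a stage with $\pi\le\frac12$ can end only with $\ell-d\le3\pi\gamma$. Its last $K$ steps start from points of value at least $\ell-2\sigma\pi(\ell-w)$. The factor 2 allows for a point inherited from the preceding stage. If $\ell-d>3\pi\gamma$, these points have $e_k\ge2.9\pi\gamma$, and hence $\psi_\pi(e_k)\ge3\pi^2\gamma^2$. Then $\rho^2$ falls by more than $4.5\pi^2\gamma^2$. This is impossible, since $\rho\le2\lambda\pi\gamma$ throughout the stage.

A success multiplies $\ell-w\ge\gamma$ by less than $1-\sigma\pi$. Stages 0 and 1 therefore contain at most $(2/\sigma)\ln(1+e_0/\gamma)$ successes. By the claim, each later stage contains at most $6/\sigma$. A success or a halving occurs at least once in every $K$ steps, and the bound follows. □

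## 4. The critical patience

In the examples of this section the multipliers are unrestricted in sign, so the starting point can be translated to the origin if desired. No iterate will improve on the starting point, which makes the tolerance irrelevant.

The mechanism can be seen in the plane. One short subgradient produces a long step, and the way back consists of many short steps.

**Proposition 4.1.** *For every $K$, the rule stalls on a dual with two multipliers, three affine pieces and $\kappa^2\le16K+6$. The final error is $\gamma/2$.*

*Proof:* Let $M=4\sqrt K$ and
$$\mathcal L(u_1,u_2)=\max\{-u_1,\ u_1+Mu_2,\ u_1-Mu_2\},\qquad w=-1,\qquad u^0=(-\tfrac12,0).$$
Here $d=0$, $G^2=M^2+1$ and $\mu^2=M^2/(M^2+4)$, so $\kappa^2\le M^2+6$.

The first step leads to $(1,0)$. We show by induction that $\frac12\le u_1\le1$ and $M|u_2|\le2$ from then on. At such points $\mathcal L\ge\frac12=\mathcal L(u^0)$, so there is no success. By symmetry, suppose that $u_2\ge0$ and $g^k=(1,M)$. Then $h_k\le4\pi_k$, and $Mu_2$ falls to no less than $-1-u_1\ge-2$. The coordinate $u_1$ falls by at most $4\pi_k/M^2$, and these amounts sum to at most $8K/M^2=\frac12$. □

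To obtain the exact constant, we delay the long step until the end of a late stage and then make the return as slow as Lemma 2.3 permits. We use a new coordinate at each step, a device of Nemirovski and Yudin [14]. Two lemmas are needed.

**Lemma 4.2.** *Let $0<\mu_0<1\le M$. Suppose that non-zero points $u^k$ and vectors $g^k$, $0\le k<T$, satisfy*
$$\|g^k\|\le M,\qquad g^ku^k\ge\|u^k\|,\qquad g^ju^k<\|u^k\|\quad(j\ne k).\tag{2}$$
*Then there is a maximum $\mathcal L$ of finitely many linear functions, with $G\le M$ and $\mathcal L(u)\ge\mu_0\|u\|$, whose only active gradient at $u^k$ is $g^k$.*

*Proof:* Take as gradients the $g^k$ and the vertices of a polytope that contains the ball of radius $\mu_0$ and lies in the open unit ball. □

**Lemma 4.3.** *For each $\theta'\in(0,\theta^*)$ there are an integer $J\ge3$ and $\eta>0$ such that the following holds for all large $M$ and all $K\le\theta'M^2$. Let $\gamma=1$, $\pi_k=2^{-\lfloor k/K\rfloor}$ and $s=(J+1)K-1$. Suppose that*
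$$2^{-J}-M^{-2}\le a_{s+1}\le2^{-J},\qquad a_{k+1}=\sqrt{a_k^2-\psi_{\pi_k}(a_k)/M^2}\quad(k>s).$$
*Then the $a_k$ are well defined and decreasing, and $a_k\ge\pi_k$. The value of $a_k/\pi_k$ at the beginning of a stage grows by a factor of at least $1+\eta$ from each stage to the next.*

*Proof:* Let $F(y)=y+\frac12\ln(2y-1)$. Then $F'(y)=2y/(2y-1)$ and $F(2)-F(1)=\theta^*$. Choose $\eta\in(0,1)$ so small that, with $\beta=(1+\eta)/2$,
$$\Delta:=F(2-\eta)-F(\beta(2-\eta))>\theta'.$$
We have $\beta(2-\eta)\ge1$, and $yF'(y)$ increases for $y\ge1$. Hence $F(Y)-F(\beta Y)\ge\Delta$ for all $Y\ge2-\eta$. Choose $J\ge3$, and then $M$, so large that
$$\theta'(1+2^{-J})\frac{M^2}{M^2-8}\le\Delta,\qquad \frac{2^{J+1}}{M^2}\le\eta .$$

Consider a stage with factor $\pi$, put $y_k=a_k/\pi$, and suppose that the stage begins with $y=Y\ge2-\eta$. This is true of stage $J+1$. As long as $y_k\ge1$,
$$0<y_k^2-y_{k+1}^2=q_\pi(y_k)/M^2\le(1+2^{-J})(2y_k-1)/M^2,$$
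because $\pi y_k=a_k\le2^{-J}$. In particular $y_k-y_{k+1}\le4/M^2$, and so
$$F(y_k)-F(y_{k+1})\le\frac{y_k^2-y_{k+1}^2}{2y_{k+1}-1}\le\frac{1+2^{-J}}{M^2-8}.$$
Thus $F$ loses at most $\Delta$ in $K$ steps. By induction, $y$ stays at least $\beta Y\ge1$ throughout the stage. The next stage begins with ratio at least $2\beta Y=(1+\eta)Y$. □

**Theorem 4.4.** *Fix $\theta\in(0,\theta^*)$. For all large $\kappa$ and every $K\le\theta\kappa^2$, there are a dual with $O(K\log 2K)$ multipliers and condition number at most $\kappa$, a target, and a non-optimal starting point on which no iterate ever improves, however ties are broken. Consequently*
$$K^*(\kappa)=\big(1+\tfrac12\ln3+o(1)\big)\,\kappa^2 .$$

*Proof:* Choose $\theta'\in(\theta,\theta^*)$, and put $\mu_0=\sqrt{\theta/\theta'}$ and $M=\mu_0\kappa$. Then $K\le\theta'M^2$. Take $J,s,\pi_k,a_k$ as in Lemma 4.3, with
$$a_{s+1}=2^{-J}-(1-2^{-J})M^{-2},$$
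and assume $M\ge2^{J+3}$. Let $T>s+1$ be the first index that begins a stage and satisfies $a_T/\pi_T\ge8K/\mu_0$. By the lemma, $T=O(K\log2K)$. Fix
$$0<\varepsilon<\min\{M^{-2},\ \mu_0a_T/2\}.$$

Let $v_0,\dots,v_{T-1}$ be an orthonormal basis of $\mathbb R^T$. The optimum will be the origin, with $d=0$ and $w=-1$. We construct points and gradients that satisfy (2) and
$$u^{k+1}=u^k-\pi_k(1+g^ku^k)\,g^k/\|g^k\|^2.\tag{3}$$

*The first step.* Let $u^0=\varepsilon v_0$ and $g^0=v_0+\sqrt{M^2-1}\,v_1$, and define $u^1$ by (3). Then
$$g^0u^0=\varepsilon,\qquad g^0u^1=-1,\qquad u^0u^1<0,\qquad \|u^1\|^2=\varepsilon^2+(1-\varepsilon^2)/M^2.$$
In particular, $1/M\le\|u^1\|\le2/M$.

*The wait.* Let $u^k=(2/M)v_k$ for $2\le k<s$, and let $u^s=M^{-2}v_s$. For $1\le k<s$ put
$$g^k=\alpha_k(u^k-u^{k+1}),\qquad \alpha_k=\frac{\pi_k}{(1-\pi_k)\|u^k\|^2+\|u^{k+1}\|^2}.$$
Since $u^k$ and $u^{k+1}$ are orthogonal, (3) holds. We have $2^{-J}M^2/8\le\alpha_k\le M^2/4$, where for $k=s-1$ we use $\pi_k\le\frac12$. Hence $\|g^k\|\le M$ and $g^ku^k=\alpha_k\|u^k\|^2\ge\|u^k\|$.

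*The long step.* Let $g^s=v_s$. Then $g^su^s=\|u^s\|$, and (3) gives $u^{s+1}=-a_{s+1}v_s$.

*The return.* For $s<k<T$ let
$$g^k=u^k/\|u^k\|+\sqrt{M^2-1}\,v_k,$$
and define $u^{k+1}$ by (3). We claim that $\|u^k\|=a_k$ and that $u^k$ is a combination of $v_s,\dots,v_{k-1}$ with strictly negative coefficients. Given this for $k$, we have $\|g^k\|=M$ and $g^ku^k=a_k$, so (3) gives $\|u^{k+1}\|=a_{k+1}$. The new coefficient is negative. The old ones are multiplied by $1-\pi_k(1+a_k)/(M^2a_k)$, which is positive since $a_k\ge\pi_k$. This proves the claim.

It remains to check the last condition of (2). For $j\ne k$, the signs and orthogonality relations above give $g^ju^k\le0$, with two exceptions.

- If $j=s-1$ and $k>s$, then $g^ju^k\le\alpha_{s-1}M^{-2}\|u^k\|\le\|u^k\|/4$.
- If $j,k>s$, then $g^ju^k\le u^ju^k/\|u^j\|<\|u^k\|$, since $v_ju^k\le0$ and the two points are not parallel.

Take $\mathcal L$ from Lemma 4.2. Its condition number is at most $M/\mu_0=\kappa$. We have $\mathcal L(u^0)=\varepsilon$, while $\mathcal L(u^k)\ge\|u^k\|>\varepsilon$ for $0<k<T$. The rule therefore follows the constructed points up to $u^T$.

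An active gradient $g$ at any $u\ne0$ satisfies $\|g\|\ge\mu_0$ and $\mathcal L(u)\le\|g\|\|u\|$. Thus a step from a point with $0<\|u^k\|\le1$ has length at most $2\pi_k/\mu_0$. While there is no success, the steps from $u^T$ onwards have total length at most $4K\pi_T/\mu_0\le a_T/2$. By induction, all iterates from $u^T$ onwards have norm between $a_T/2$ and 1, and value at least $\mu_0a_T/2>\varepsilon$. The run stalls. Together with Theorem 3.3, this gives the formula for $K^*$. □

The final error in this construction is small, so the sharp constant is a statement about exact convergence. Proposition 4.1 gives a substantial error at the same order of $K$.

The constant drops to one if each halving is accompanied by a return to the best point. The proof adapts Novikoff's bound for the perceptron [15].

**Proposition 4.5.** *Let $\sigma=0$, and start each stage from the best point found. Then no run stalls if $K>\kappa^2$. For every $K$, some run stalls on a dual with $\kappa^2=K+1$.*

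*Proof:* The last $K$ steps of a stage begin at a best point $u^s$. Suppose that $e_s\ge h_s$. The segment from $u^s$ to the nearest optimum then contains a point $z$ with $\mu\|z-u^s\|\le h_s$ and $\mathcal L(z)\le\mathcal L(u^s)-h_s$. During these steps $e_k\ge e_s$ and $h_k=h_s+\pi(e_k-e_s)$, so the numerator in (1) is at least $h_s^2$. Summing gives $K\le\kappa^2$. Hence, if $K>\kappa^2$, every completed stage has $e_s<\pi(\gamma+e_s)$, which excludes stalling.

For the example, take $\mathcal L(u)=\|u\|_\infty$ on $\mathbb R^{K+1}$ and $u^0=(1,\dots,1)$. Each step changes one coordinate, so $K$ steps cannot improve on $u^0$. □

## 5. The 1-tree relaxation

Consider $n\ge4$ cities with non-negative symmetric distances that satisfy the triangle inequality. We call such an instance *metric*, and we allow cities to coincide. A 1-tree $T$ is a spanning tree on cities $2,\dots,n$ together with two edges at city 1. Write $c(T)$ for its length and put $g_v=\deg_T(v)-2$ for $v\ge2$. Let
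$$\phi(u)=\min_T\{c(T)+ug\},\qquad H=\max_u\phi(u).$$
The Held–Karp bound $H$ equals the least length of a non-negative edge weighting that has weight 2 at each city and at least 2 across each cut [1]. Doubling a spanning tree gives a tour of length at most $2\phi(0)$. Thus $\phi(0)\ge H/2$ before any step is taken.

We apply the rule to $\mathcal L=-\phi$ with $u^0=0$ and $w=-W$, where $W\ge H$. It reads
$$u^{k+1}=u^k+t_kg^k,\qquad t_k=\pi_k(W-\phi(u^k))/\|g^k\|^2,$$
where $g^k$ now denotes the degree vector just defined. Its entries are at least $-1$ and sum to zero. Hence $\|g^k\|\le n$, and the entries of every $u^k$ sum to zero.

### 5.1. *Positive tolerance*

**Theorem 5.1.** *Consider a metric instance with $H\le W\le2H$, and let $K\ge10n^3/\varepsilon^2$. If $\sigma>0$, or if $\pi_k\to0$, some iterate has $\phi(u^k)\ge(1-\varepsilon)H$.*

*Proof:* Take distinct cities $p,q\ne1$. Shortcut an optimal tour past $p$, and join $p$ to $q$. The resulting 1-tree has length at most $3H$, so
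$$u_p-u_q\le3H-\phi(u).$$
If the entries of $u$ sum to zero, it follows that $\|u\|\le\frac12\sqrt n\,(3H-\phi(u))$. Adding a constant to all multipliers leaves $\phi$ unchanged, so some optimum has $\|u^*\|\le\sqrt nH$.

By (1), the distance to $u^*$ increases only when $\psi_{\pi_k}(e_k)<0$. Then $e_k<\gamma\le H$, so the distance is at most $\frac52\sqrt nH$. Its square increases by at most $(h_k-e_k)^2/\|g^k\|^2\le H^2$. Thus $\|u^k-u^*\|^2\le7nH^2$ for all $k$.

Suppose that $e_k>\varepsilon H>0$ for all $k$. If $\sigma>0$, each stage contains finitely many successes. Under either hypothesis, then, all stages end. One of them has
$$\tfrac12\varepsilon H<\pi(\gamma+\varepsilon H)\le\varepsilon H.$$
In that stage $\psi_\pi(e_k)\ge\frac34\varepsilon^2H^2$. Its first $K$ steps reduce the squared distance by at least $7.5nH^2$, a contradiction. □

For the lower bounds we fix the treatment of ties.

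**(T)** Among minimum 1-trees, one minimizing $\sum_v v\deg_T(v)$ is chosen.

Equivalently, each $u_v$ is raised by an infinitesimal multiple of $v$. The *lowest* city of a set is the one whose multiplier is least after this perturbation.

For a set $S$ of cities, write $u(S)$ and $g(S)$ for sums over $S$, and put $\bar u_S=u(S)/|S|$. Suppose that cities $2,\dots,n$ are divided into groups, and that permutations within the groups preserve distances. Averaging over these permutations gives, for any 1-tree $T$,
$$\phi(u)\le c(T)+\sum_S g(S)\,\bar u_S.\tag{4}$$

**Theorem 5.2.** *Assume (T), and let $\sigma>0$ and $0<\varepsilon\le\frac14$. For each odd $n\ge13$ there is a metric instance, with $W=H$ equal to the optimal tour length, on which $\phi(u^k)\le(\frac12+\varepsilon)H$ for all $k$ whenever $K\le\sigma\varepsilon^2n^3/11$.*

*Proof:* Let $n=2N+1$. Place city 1 and a group $P$ of $N$ cities at one point, and a group $Q$ of $N$ cities at another point at distance 1. Then $\phi(0)=1$ and $W=H=2$. A 1-tree of length 1 has $g(P)=1$ and $g(Q)=-1$. By (4),
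$$\phi(u)\le1+\sqrt{2/N}\,\|u\|\le1+\sqrt{5/n}\,\|u\|.$$

Let $p,q$ be the lowest cities of $P,Q$. For the modified lengths $c_{ij}+u_i+u_j$, an edge within $P\cup Q$ that avoids $p$ and $q$ is the strictly longest edge of a cycle through the lowest cities of its end groups. So all $2N-1$ edges of the minimum spanning tree meet $p$ or $q$. Hence $g_p+g_q\ge n-6$ and $\|g^k\|^2\ge n^2/8$.

Put $\Gamma=2-\phi(u^k)$. Inequality (1) with $z=0$ gives
$$\|u^{k+1}\|^2-\|u^k\|^2\le\pi_k\Gamma(2-\Gamma)/\|g^k\|^2\le8\pi_k/n^2.$$
If $k$ is the first index with $\phi(u^k)>1+2\varepsilon$, we conclude that
$$4\varepsilon^2<40n^{-3}\sum_{j<k}\pi_j .$$

Each success before step $k-1$ raises the recorded bound by more than $\sigma\pi/2$, and together they raise it by at most $\frac12$. Their factors therefore sum to at most $1/\sigma$. Cut the steps $0,\dots,k-1$ into blocks at these successes and at the halvings. Each block has at most $K$ steps, and each stage has at most one block that does not end in one of these successes. Hence
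$$\sum_{j<k}\pi_j\le K(2+1/\sigma)\le1.02K/\sigma .$$
This contradicts the bound on $K$. □

For fixed $\sigma>0$ and under (T), the patience needed to guarantee any fixed fraction of $H$ strictly between $\frac12$ and 1 is therefore $\Theta(n^3)$.

### 5.2. *Zero tolerance*

When $\sigma=0$, slow progress does not force a halving. We must prevent progress altogether.

Let $N\ge150$ be even, let $M\ge40N$, and put
$$n=M+2N+1,\qquad \tau=30/M^2,\qquad \delta=10N\tau\le1/800.$$
After city 1, number a group $Q$ of $N$ cities, then a group $P$ of $N$ cities, and then a group $R$ of $M$ cities. Distances are 0 within $Q$ and within $R$. They are 1 between $R$ and the other cities, and $\delta$ for all remaining pairs.

These distances are a sum of cut metrics. The cuts around $Q$ and around each city of $P\cup\{1\}$ have weight $\delta/2$, and the cut around $R$ has weight $1-\delta/2$. Some tour crosses each of these cuts exactly twice. Taking its length as the target, we have
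$$W=H=2+(N+1)\delta,\qquad \phi(0)=1+(N+2)\delta.$$
Let $p,q,r$ be the lowest cities of $P,Q,R$, and let $o$ be the lower of $p$ and $q$.

**Lemma 5.3.** *Suppose that $|u_v|<\delta/2$ on $P\cup Q$ and $|u_v|\le\frac14$ on $R$. The 1-tree chosen under (T) consists of a star on $Q$ centred at $q$, a star on $R$ centred at $r$, a star on $P\cup\{q,r\}$ centred at $o$, and edges from city 1 to the two lowest cities of $P\cup Q$. Its length is $\phi(0)$, and $g(R)=-1$. Moreover $g(Q)\in\{N,N+1\}$ if $o=q$, and $g(Q)\in\{-1,0\}$ if $o=p$.*

*Proof:* Root the spanning tree at $o$. Up to a constant, its modified length is the sum over $v\ne o$ of $c_{vy}+u_y$, where $y$ is the parent of $v$. The best parent is $o$ for a city of $P$, $q$ for a city of $Q$, and $r$ for a city of $R$. However, each of $Q,R$ that does not contain the root must have a city whose parent is outside the group. The best outside parent is $o$. The stated stars attain the resulting lower bound, and no other tree does. The remaining claims follow by inspection. □

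The idea of the next proof is that the first $N/2$ steps raise $u(Q)$ quickly. Undoing this would take of the order of $N^2$ steps of the original size.

**Theorem 5.4.** *Assume (T), and allow any tolerance, including zero. If $K\le N^2/300$, then on this instance*
$$\phi(u^k)\le\phi(0)\le\big(\tfrac12+160N^2/M^2\big)H\quad\text{for all }k.$$
*Hence, for $0<\varepsilon\le\frac1{10}$ and all large $n$, there is a metric instance on which no patience $K\le10^{-5}\varepsilon n^2$ gives more than $(\frac12+\varepsilon)H$.*

*Proof:* At $u^k$, put $D_k=\bar u_R-u_r$ and $S_k=\sum_{j<k}t_j$. We prove by induction that $u^k$ satisfies the hypothesis of Lemma 5.3 and that
$$\phi(u^k)\le\phi(0),\qquad W-\phi(u^k)\le2+(M-1)D_k,\qquad t_k\le\pi_k\tau.\tag{5}$$
Assume all this for indices below $k$. At $u^k$ we then have
$$S_k\le2K\tau,\qquad u(R)=-S_k,\qquad u(P)=S_k-u(Q).$$

*(a) We have $u(Q)\ge S_k$.* A city that has always been a leaf has the least possible multiplier. In each of the first $N/2$ steps, all of $P$ and at least two cities of $Q$ are of this kind. Indeed, (T) makes two such cities of $Q$ the lowest in $P\cup Q$, and all other cities of $P\cup Q$ are then leaves again. These steps have $g(Q)=N+1$ and raise $u(Q)-S$ by $Nt_j$ each. Later steps lower it by at most $2t_j$ each.

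Also $t_j\ge\pi_j(1-\delta)/n^2\ge0.9\pi_j/M^2$. For $k>N/2$ it follows that
$$M^2(u(Q)-S_k)\ge0.9N\min\{K,N/2\}-120K\ge0.$$

*(b) There is no improvement.* Some 1-tree of length $\phi(0)$ attaches $Q$, $R$ and both edges of city 1 to $P$. It has $g(P)=2$ and $g(Q)=g(R)=-1$. By (4) and (a),
$$\phi(u^k)-\phi(0)\le2\bar u_P-\bar u_Q-\bar u_R\le-S_k/N+S_k/M\le0.$$

*(c) The multipliers on $P\cup Q$ are small.* Within either group, Lemma 5.3 shows that a lower city never has a smaller degree than a higher one, and that degrees differ by at most $2N$. Step $j$ therefore leaves the range of the group's multipliers at most the larger of its old range and $2Nt_j$. Both ranges stay at most $2N\tau$.

The difference $\bar u_Q-\bar u_P$ changes by $t_j(2g(Q)-1)/N$. It increases only when $o=q$, and then by at most $3\tau$ from a value of at most $2N\tau$. By (a), $\bar u_P\le0\le\bar u_Q$. Hence $|u_v|\le(4N+3)\tau<\delta/2$ on $P\cup Q$.

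*(d) The multipliers on $R$ are small.* Measure them from their mean. Step $j$ raises the lowest by $t_j(M-1)^2/M$ and lowers all the others equally. The entries on $R$ alone give
$$\|g^j\|^2\ge M^2-3M+3\ge(M-1)^3/M.$$
By (5), the rise is at most $D_j+2/(M-1)$. The lemma in Appendix 1, with $\beta=2/(M-1)$, shows that the centred multipliers lie in $[-13\beta,\beta]$. Thus $(M-1)D_k\le26$. Since $S_k<1$, we also have $|u_v|\le\frac14$ on $R$.

Lemma 5.3 now applies at $u^k$, so $\phi(u^k)=\phi(0)+u^kg^k$. The part of this inner product on $R$ is $-(M-1)D_k+S_k/M$. On $P\cup Q$ we have $\sum|g_v|\le4N$, so that part is at least $-2N\delta>-1$. Since $W-\phi(0)<1$, the second inequality of (5) follows. Finally,
$$t_k\le28\pi_k/(M^2-3M+3)\le\pi_k\tau,$$
which completes the induction.

The bound on $\phi(0)/H$ is immediate from their values. For the last assertion, take the largest even $N$ with $160N^2\le\varepsilon M^2$, where $M=n-2N-1>0$. Then $M\ge40N$, and $N^2/300\ge10^{-5}\varepsilon n^2$ for large $n$. □

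## 6. Conclusion

The halving rule with initial factor one has a definite threshold. It cannot stall once its patience reaches $(1+\frac12\ln3)\kappa^2$, and asymptotically no smaller constant will do. For the 1-tree relaxation with a fixed positive tolerance and ties broken by (T), the patience needed for a fixed relative accuracy better than one half grows as the cube of the number of cities.

Two questions remain open. With zero tolerance, we have placed the patience that prevents stalling at a fixed relative error on metric problems only between the orders $n^2$ and $n^3$. We also do not know how the required patience grows on the random instances of [5], where a value as small as ten performed well.

## Appendix 1: A balancing lemma

**Lemma.** *Let $M\ge10$ and $\beta>0$. Starting from $x=0\in\mathbb R^M$, repeatedly raise a smallest coordinate by some amount $(M-1)s\ge0$, to a value at most $\beta$, and lower every other coordinate by $s$. Then all coordinates remain in $[-13\beta,\beta]$.*

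*Proof:* The coordinates always sum to zero and are at most $\beta$. Hence at most $M/4$ of them are below $-3\beta$, and
$$Y:=\sum_i\max\{-x_i-3\beta,\,0\}\le M\beta.$$
Put $D=-\min_ix_i$. We show that $D+5Y/M\le13\beta$ at all times. In any step, $(M-1)s\le D+\beta$ and $D$ increases by at most $s$.

If $D<7\beta$ before the step, then $D\le8\beta$ after it, and the inequality holds.

If $D\ge7\beta$, then $(M-1)s\le2(D-3\beta)$. The raised coordinate therefore reduces $Y$ by at least $(M-1)s/2$, while the others increase it by at most $Ms/4$. So $Y$ falls by at least $Ms/5$, and $D+5Y/M$ does not increase. □
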